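# Through Contagious Restarts to Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trial & error learners who see only their own noisy payoffs and may restart in a fresh random direction when their payoff trend breaks. Take any smooth game on a box in which each externality is either absent or nowhere zero. We show that, with small steps and gentle responses to the trend, each player has vanishing first-order regret for a weighted sum of *all* players' payoffs. The weight on a rival is his sensitivity times the probability that his restart spreads to her, which is a percolation probability. The players' steps are asymptotically uncorrelated. Large symmetric Cournot markets with constant marginal cost and standard demand are therefore competitive if and only if a restart directly sets off at most one other on average.

JEL classification numbers: C72, C73, D83, L13.

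## 1 Introduction

This paper asks how much collusion to expect from players who do not know that they have rivals. Our starting point is the rule of Huck, Normann and Oechssler (1998), under which a firm repeats a change in output that raised its profit and reverses one that lowered it. They prove that two such firms collude and report simulations with up to ten. They also find that some modifications of the rule preserve collusion while another restores the Cournot outcome. Their explanation is that firms come to move in step.

Firms that move in step do two things. They go in the same direction, and they change direction at the same time. We separate the two and show that the second is enough.

The process works as follows. Each player moves her action in small steps along some course. Now and then she reviews her payoff trend, and the worse it is, the more likely she is to restart on a new random course. She may also restart when the trend changes abruptly, as any optimizer might whose environment has shifted. We call the probability of this second reaction her *attention*. Since one player's restart breaks the trends of others, restarts spread.

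The main result, Theorem 1, identifies what these players optimize in the sense of long-run regret. Player $i$ acts as if her payoff were

$$U_i=\sum_j w_{ij}\lambda_j\pi_j .$$

Here $\pi_j$ is the payoff of player $j$, $\lambda_j$ is his sensitivity to his own trend, and $w_{ij}$ is the probability that his restart reaches $i$. The result requires small steps, gentle responses, and smooth payoffs whose externalities are either absent or nowhere zero. It allows any number of players, multidimensional actions, asymmetries, externalities of either sign, and bounded payoff shocks of any size.

Without attention, each player follows her own marginal payoff, as in gradient learning (Arrow and Hurwicz, 1960). With full attention and strongly connected externalities, all players pursue the same weighted sum of payoffs. If it is concave, they maximize it to any accuracy in polynomial time. Between these extremes, a symmetric Cournot market settles at the conjectural variations equilibrium whose conjecture is the expected number of rivals that a restart reaches. In large markets with constant marginal cost, a markup survives exactly when restarts percolate (Theorem 2). We also treat responses that, like the original rule, essentially depend on the sign of the trend. With full attention they lead close to the weak Pareto frontier of any strongly connected game in our class with concave payoffs (Theorem 3).

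To our knowledge, neither the formula for conduct nor the threshold has appeared before. The original rule was studied further by Huck, Normann and Oechssler (2003, 2004). Izquierdo and Izquierdo (2015) find in simulations that small independent shocks can destroy its collusion. Later explanations of collusion among simple algorithms rest on correlated actions or experiments (Hansen, Misra and Pai, 2021; Banchio and Mantegazza, 2023). The closest general result is due to Light and Wang (2026), who derive conjectural variations from the correlation of price experiments. In their model independent experiments lead to Nash equilibrium, as they do in Bravo, Leslie and Mertikopoulos (2018). In ours the steps become uncorrelated, and collusion can nevertheless be complete. Conjeaud, Abel and Kalogeratos (2026) show by simulation that exogenously synchronized updating helps Q-learners collude.

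Several ideas are borrowed. That experimentation can spread through payoffs and produce efficiency is due to Marden, Young and Pao (2014), who obtain stochastic stability of welfare maximizers in finite games. Kiremitci, Donmez and Sayin (2025) give finite-time guarantees with one bit of explicit communication. Climbing a gradient by varying the length of random runs is the run-and-tumble model of bacteria (Schnitzer, 1993). That adding the rates at which runs end amounts to adding objectives is used in Monte Carlo sampling by Peters and de With (2012).

Section 2 defines the process and proves the main theorem. Section 3 treats oligopolies and sharp responses. Section 4 concludes.

## 2 Trial & error learning with restarts

There are $n$ players. Player $i$ controls a nonempty block $x_i$ of the coordinates of $x\in X=[0,1]^d$. We use $i,j,k$ for players and $a,b$ for coordinates. In period $t$ player $i$ observes only

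$$y_i^t=\pi_i(x^t)+\xi_i(x^t,\omega^t).$$

The function $\pi_i$ is twice continuously differentiable. The $\omega^t$ are i.i.d. and independent of the players' randomizations, and $E\,\xi_i(x,\omega^t)=0$ for every $x$.

For $j\ne i$ we say that $j$ *affects* $i$, and draw an arrow $j\to i$, if $\pi_i$ depends on $x_j$. The game is *strongly connected* if arrows lead from every player to every other. Throughout, we assume that there is a number $B\ge d$ for which the following hold everywhere.

**(A1)** $|\xi_i|\le B$, $\ \sum_a|\partial_a\pi_i|\le B$, and $\sum_{a,b}|\partial_a\partial_b\pi_i|\le B$.

**(A2)** If $j\to i$, then at each $x$ some coordinate $a$ of player $j$ has $|\partial_a\pi_i(x)|\ge 1/B$.

Each player has a *course* $v_i^t$, and $v^t\in[-1,1]^d$. Actions move according to

$$x^{t+1}=x^t+\delta v^{t+1},$$

with each coordinate truncated to $[0,1]$. A player keeps her course, $v_i^{t+1}=v_i^t$, unless she *restarts* in period $t$. She measures her payoff *trend* by comparing two consecutive windows of $m$ periods:

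$$g_i^t=\frac1{m^2\delta}\sum_{s=0}^{m-1}\left(y_i^{t-s}-y_i^{t-s-m}\right).$$

There are two occasions for a restart.

1. *Reviews.* In each period, independently with probability $\varepsilon$, she reviews her course. She then restarts with probability $\varphi_i(g_i^t)$, where the *response function* $\varphi_i$ is nonincreasing.

2. *Alarms.* An alarm rings if $|g_i^t-g_i^{t-2m}|>\theta$ and none rang for her in the preceding $4m$ periods. She ignores it if she has a restart pending or has restarted in one of the periods $t-R,\dots,t$. Otherwise, with probability $\rho_i$, she schedules a restart after a lag that is uniform on $\{1,\dots,D\}$. The number $\rho_i\in[0,1]$ is her *attention*.

We tie the parameters to a single integer $N\ge8$, common to all players:

$$m=N^{23},\quad D=mN^2,\quad R=mN^3,\quad \varepsilon=\frac1{mN^7},\quad \delta=\frac1{mN^9},\quad \theta=\frac1{N^2}.$$

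If there are no shocks, all results also hold with $m=1$. The exponents serve only to separate the time scales and have not been optimized.

At a restart, each coordinate of the new course is drawn independently. It is uniform on $[-1,1]$, except near the boundary, where it is tilted inward. Precisely, let $\sigma$ equal $1$ on $[0,1/N]$, $0$ on $[2/N,1-2/N]$ and $-1$ on $[1-1/N,1]$, and let it be linear in between. The new $v_a$ has density $(1+\sigma(x_a))/2$ on $(0,1]$ and $(1-\sigma(x_a))/2$ on $[-1,0)$. It has mean $\sigma(x_a)/2$ and second moment $1/3$. We write $\nu_x$ for the product of these laws.

Initial actions, courses and records of the past are arbitrary. We fix any horizon $T\ge mN^{11}$ and write

$$\langle\psi\rangle=\frac1T\sum_{t=1}^T E\,\psi(x^t,v^t).$$

Responses are *gentle* if $\varphi_i(g)=f_i(g/N)$ for a nonincreasing function $f_i:\mathbb R\to[1/B,1]$ with $|f_i'|,|f_i''|\le B$. We then call $\lambda_i=-f_i'(0)$ the *sensitivity* of player $i$.

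Next we define the weights. Declare each arrow $k\to i$ open with probability $\rho_i$, independently of the others. Let $S_j$ be the set of players who can be reached from $j$ along open arrows, including $j$ himself. Put

$$w_{ij}=\Pr(i\in S_j),\qquad U_i=\sum_j w_{ij}\lambda_j\pi_j .$$

**Theorem 1** *There is an absolute constant $K$ such that the following holds under (A1), (A2) and gentle responses.*

*(i) For every player $i$ and every action $z_i$ of hers,*

$$\big\langle\nabla_iU_i(x)\cdot(z_i-x_i)\big\rangle\le KB^K/N .$$

*(ii) For all coordinates $a\ne b$, the numbers $\langle v_a\rangle$, $\langle v_a^2\rangle-\frac13$ and $\langle v_av_b\rangle$ are at most $KB^K/N$ in absolute value.*

If each $U_i$ is concave in $x_i$, part (i) gives $\langle U_i(z_i,x_{-i})-U_i(x)\rangle\le KB^K/N$. Average play is then an approximate coarse correlated equilibrium of the game with payoffs $U_i$, although no player observes $U_i$.

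In the proofs, $O(h)$ denotes a quantity bounded in absolute value by $K_0B^{K_0}h$ for an absolute constant $K_0$. Distances are in the maximum norm. We may assume that $N$ exceeds any fixed polynomial in $B$, since otherwise the bounds are trivial. Put $L=mN^5$ and $M=mN^8$, and note that

$$\varepsilon L=N^{-2},\qquad \varepsilon R=\delta L=N^{-4},\qquad \varepsilon M=N,\qquad \delta M=1/N .$$

Let $v^{(j)}$ be obtained from $v$ by redrawing the courses of the players in $S_j$ according to $\nu_x$. Define

$$\mathcal L\psi(x,v)=\sum_j\varphi_j\big(\nabla\pi_j(x)\cdot v\big)\,E\big[\psi(x,v^{(j)})-\psi(x,v)\big].$$

This operator describes an ideal process in which trends are measured exactly and restarts spread instantly. The next two lemmas show that it also describes the actual process. They require only that each $\varphi_i$ be $B$-Lipschitz with values in $[1/B,1]$.

**Lemma 1** *If $\psi=O(1)$ is measurable and $t\ge2M$, then*

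$$E\big[\psi(x^t,v^{t+L})-\psi(x^t,v^t)\big]=N^{-2}\,E\,\mathcal L\psi(x^t,v^t)+O(N^{-4}).$$

**Proof.** *Step 1: truncations and shocks.* Suppose that coordinate $a$ is truncated at a date $u>M$. It was then within $\delta M=1/N$ of that boundary in each of the preceding $M$ periods. Any restart by its owner in those periods would have pointed it inward, so there was none. A player restarts in each period with conditional probability at least $\varepsilon/B$. The truncation therefore has probability at most $e^{-N/B}$.

The shocks contribute to $g_i^u$ a sum of $2m$ martingale differences, each bounded by $B/(m^2\delta)$. By the Azuma–Hoeffding inequality, this sum exceeds $\theta/8$ in absolute value with probability at most

$$2\exp\left(-\frac{\theta^2m^3\delta^2}{256B^2}\right)=2\exp\left(-\frac N{256B^2}\right).$$

Let $G$ be the event that neither failure occurs, for any player, at any date in $[t-6R,t+L]$. The length of this interval is polynomial in $N$, so $\Pr(G^c)=O(N^{-4})$.

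*Step 2: what alarms detect.* Apart from shocks, $g_i^u$ is a weighted average of the increments $(\pi_i(x^\tau)-\pi_i(x^{\tau-1}))/\delta$ over $u-2m+2\le\tau\le u$. Let $u\in[t-5R,t+L]$ and $|s-u|\le4m$. On $G$, each of these increments is within $7Bm\delta\le\theta/8$ of $\nabla\pi_i(x^s)\cdot v^\tau$. Hence

$$g_i^u\text{ is within }\theta/4\text{ of a weighted average of }\nabla\pi_i(x^s)\cdot v^\tau,\quad u-2m+2\le\tau\le u.\tag{1}$$

Two facts follow on $G$, for dates in $[t-4R,t+L]$.

(a) If $i$ has an alarm at $u$, then $i$ or a player who affects $i$ restarted in $[u-4m,u-1]$. Otherwise (1) would give $|g_i^u-g_i^{u-2m}|\le\theta/2$.

(b) Suppose that there is a restart at $s$, that no other restart lies within $8m$ periods of it, and that $|\nabla\pi_i(x^s)\cdot(v^{s+1}-v^s)|>2\theta$. Then $i$ has exactly one alarm in $(s,s+4m]$. Indeed, by (a) she has none in $[s-4m,s]$, and by (1) we have $|g_i^{s+2m}-g_i^s|>\theta$. So an alarm rings by date $s+2m$, and it blocks the next $4m$ periods.

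*Step 3: cascades are short.* Put $\Lambda=D+4m$, so that $n\Lambda\le R$. On $G$, fact (a) lets us assign to each restart caused by an alarm a *parent*, namely a restart in the $4m$ periods before that alarm. A parent precedes its child by at most $\Lambda$ periods.

A line of descent with $n+1$ members would contain two restarts by the same player. The alarm behind the later one would have rung within $R$ periods after the earlier one, and would have been ignored. So no such line exists. Every restart at a date $u\in[t-3R,t+L]$ therefore originates in a review in $[u-(n-1)\Lambda,u]$.

*Step 4: at most one review.* We discard the following events: $G^c$; a review in $[t-3R,t)$ or in $[t+L-2R,t+L)$; and two or more reviews in $[t,t+L)$. Their total probability is at most

$$\Pr(G^c)+5n\varepsilon R+(n\varepsilon L)^2=O(N^{-4}).$$

If there is no review in $[t,t+L)$, Step 3 gives $v^{t+L}=v^t$.

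Suppose instead that there is a single review, by player $j$ at date $s$. By Step 3, all restarts in $[t-2R,t+L)$ lie in $[s,s+(n-1)\Lambda]$. Thus $v^s=v^t$, nobody has restarted in the preceding $R$ periods, and by (a) nobody has a restart pending. By (1),

$$\varphi_j(g_j^s)=\varphi_j\big(\nabla\pi_j(x^t)\cdot v^t\big)+O(N^{-2}).\tag{2}$$

If $j$ does not restart, nobody does. If he does, all ensuing alarms and the restarts they schedule occur by date $s+n\Lambda\le s+R$. In particular, each player restarts at most once.

*Step 5: the law of the cascade.* Call the cascade *regular* if two conditions hold. First, its restarts are more than $8m$ periods apart. Second, whenever a player $k$ restarts at a date $u$ and $k\to i$,

$$|\nabla_k\pi_i(x^u)\cdot(v_k^{u+1}-v_k^u)|>2\theta .$$

A lag places a restart within $8m$ of one of at most $n$ dates already fixed with probability at most $n(16m+1)/D$. A new course violates the second condition for a given $i$ with probability at most $4B\theta$. To see this, condition on all its coordinates except the one supplied by (A2), whose density is at most 1. A union bound over the first $n$ lags and courses shows that irregularity has probability $O(N^{-2})$.

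We now toss the attention coins in advance, as in Kempe, Kleinberg and Tardos (2003). Give each arrow $k\to i$ an independent coin with success probability $\rho_i$. When $i$ considers an alarm, she uses the coin of $k\to i$ if $k$ is the only player to have restarted in the last $4m$ periods, $k$ affects her, and this coin is unused. Otherwise she uses a new coin. This does not change the law of the process.

In a regular cascade, (a) and (b) show that a player who has not yet restarted receives one alarm for each restart by a player who affects her, and no other alarms. She joins the cascade if and only if one of the corresponding coins succeeds. The set of players who restart is therefore $S_j$.

Finally, actions move by at most $\delta L$ during the block, and $\sigma$ is $N$-Lipschitz. The new courses can thus be coupled with independent draws from $\nu_{x^t}$, with failure probability $O(N\delta L)=O(N^{-3})$.

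Together with (2), this describes $v^{t+L}$ after a single review by $j$. Outside the discarded events and a further event of conditional probability $O(N^{-2})$, it agrees with a vector that equals $(v^t)^{(j)}$ with probability $\varphi_j(\nabla\pi_j(x^t)\cdot v^t)$ and $v^t$ otherwise. Independently of $(x^t,v^t)$, such a review has probability

$$(L-2R)\,\varepsilon(1-\varepsilon)^{nL-1}=N^{-2}+O(N^{-4}).$$

Summing over $j$ proves the lemma. ■

**Lemma 2** *(a) If $\psi=O(1)$ is measurable and $O(1)$-Lipschitz in $x$, then $\langle\mathcal L\psi\rangle=O(N^{-2})$.*

*(b) Let $H$ be $O(1)$-Lipschitz on $X$ and let $F=O(1)$. If*

$$H(x)-H(x-\delta v)\le-\delta F(x,v)+O(\delta^2)$$

*whenever $x$ and $x-\delta v$ lie in $X$, then $\langle F\rangle\le O(N^{-2})$.*

**Proof.** (a) In Lemma 1 we may replace $\psi(x^t,v^{t+L})$ by $\psi(x^{t+L},v^{t+L})$ at a cost of $O(\delta L)=O(N^{-4})$. Sum over $2M\le t\le T$. The left side telescopes to $O(L)$. Divide by $TN^{-2}$ and use $L/T\le N^{-6}$. The first $2M$ periods contribute $O(M/T)=O(N^{-3})$ to the average.

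(b) By Step 1 above, the expected fraction of periods with a truncation is $O(N^{-3})$. In such a period $H$ changes by $O(\delta)$. Summing $H(x^t)-H(x^{t-1})$ over $t$ and dividing by $\delta T\ge N^2$ gives the claim. ■

**Proof of Theorem 1.** We use test functions, in the spirit of Kushner (1984). By Taylor's formula,

$$\varphi_j(\nabla\pi_j\cdot v)=f_j(0)-\frac{\lambda_j}N\nabla\pi_j\cdot v+O(N^{-2}).$$

The rate at which $\mathcal L$ redraws the course of player $i$ is therefore

$$r_i(x,v):=\sum_jw_{ij}\varphi_j(\nabla\pi_j\cdot v)=\bar r_i-\frac1N\nabla U_i\cdot v+O(N^{-2}),\tag{3}$$

where $\bar r_i=\sum_jw_{ij}f_j(0)$ is constant. Since $w_{ii}=1$, both $r_i$ and $\bar r_i$ are at least $1/B$.

Let $a$ be a coordinate of player $i$ and let $z\in[0,1]$. Lemma 2(b), applied to $H=\pm x_a$ and $H=\pm(z-x_a)^2/2$, gives

$$\langle v_a\rangle=O(N^{-2}),\qquad\langle(z-x_a)v_a\rangle=O(N^{-2}).\tag{4}$$

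For $\psi=(z-x_a)v_a$ we have $\mathcal L\psi=r_i\,(z-x_a)\big(\tfrac12\sigma(x_a)-v_a\big)$. Lemma 2(a), (3) and (4) yield

$$\frac12\big\langle r_i\,(z-x_a)\sigma(x_a)\big\rangle+\frac1N\big\langle(z-x_a)\,v_a\,\nabla U_i\cdot v\big\rangle=O(N^{-2}).\tag{5}$$

First take $z=\frac12$. Since $(\frac12-x_a)\sigma(x_a)\ge|\sigma(x_a)|/4$, we obtain

$$\langle|\sigma(x_a)|\rangle=O(1/N).\tag{6}$$

Next let $h(x)=O(1)$ be $O(1)$-Lipschitz. We claim that, for $a\ne b$,

$$\big\langle h\,(v_a^2-\tfrac13)\big\rangle=O(1/N),\qquad\langle h\,v_av_b\rangle=O(1/N).\tag{7}$$

For $\psi=h\,(v_a^2-\frac13)$ we have $\mathcal L\psi=-r_i\psi=-\bar r_i\psi+O(1/N)$, and Lemma 2(a) gives the first estimate.

For the second, let $k$ be the owner of $b$, where possibly $k=i$. If $i$ or $k$ redraws, the expected new value of $v_av_b$ is at most $|\sigma(x_a)|+|\sigma(x_b)|$ in absolute value. So for $\psi=h\,v_av_b$,

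$$\mathcal L\psi=-\psi\sum_jf_j(0)\Pr\big(S_j\cap\{i,k\}\ne\emptyset\big)+O\big(1/N+|\sigma(x_a)|+|\sigma(x_b)|\big).$$

The sum is a constant of at least $1/B$. Lemma 2(a) and (6) complete the proof of (7). Part (ii) follows from (4) and (7).

Now take $z\in[2/N,1-2/N]$. Then $(z-x_a)\sigma(x_a)\ge0$, and (5) gives

$$\sum_b\big\langle(z-x_a)\,\partial_bU_i\;v_av_b\big\rangle\le O(1/N).$$

By (7), the left side equals $\frac13\langle(z-x_a)\partial_aU_i\rangle+O(1/N)$. Hence $\langle(z-x_a)\partial_aU_i\rangle\le O(1/N)$. Moving $z$ by at most $2/N$ extends this to all $z\in[0,1]$. Summing over the coordinates of player $i$ proves (i). ■

**Corollary 1** *Suppose that the game is strongly connected, that responses are gentle, that all $\rho_i=1$, and that $W=\sum_j\lambda_j\pi_j$ is concave. Then*

$$\langle W\rangle\ge\max W-nKB^K/N.$$

*Thus accuracy $\eta$ is attained with $N$ and $T$ polynomial in $B$ and $1/\eta$.*

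**Proof.** All $w_{ij}$ equal 1, so every $U_i$ equals $W$. Let $z$ maximize $W$, sum part (i) over players, and use $W(z)-W(x)\le\nabla W(x)\cdot(z-x)$. ■

**Remark 1** *The players' data are not misleading. By (7), $\langle v_a\,\nabla\pi_i\cdot v\rangle=\frac13\langle\partial_a\pi_i\rangle+O(1/N)$. A regression of the change in a player's expected payoff on her own step recovers her true average marginal payoff.*

The intuition is as follows. New courses are as likely to point up as down, so a firm's output drifts only because some courses last longer than others. A course that hurts the firm tends to be ended by its own review. A course that hurts a rival tends to provoke a restart by the rival, which ends the course as well if it spreads to the firm. Both kinds of harm shorten the course, the second being discounted by $w_{ij}$. This is the content of (3). The weights play the role of the coefficients of cooperation of Cyert and DeGroot (1973), but here they are derived from the behavior of players who are unaware of each other.

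## 3 Oligopolies and sharper responses

### 3.1 Oligopolies with $n$ firms

Let firm $i$ choose $q_i\in[\underline Q/n,\overline Q/n]$, where $\underline Q>0$, and earn $p(Q)q_i-C_i(q_i)$, where $Q=\sum_iq_i$. Demand and costs are twice continuously differentiable and costs are convex. On $[\underline Q,\overline Q]$ we assume

$$p'<0,\qquad p'+Qp''\le0 .\tag{8}$$

These inequalities follow from the demand assumptions of Huck, Normann and Oechssler (1998). Since $\partial\pi_i/\partial q_j=q_ip'(Q)<0$, every firm affects every other, and (A1) and (A2) hold after rescaling. Joint profit is concave. By Corollary 1, fully attentive firms with equal positive sensitivities therefore approach the joint profit maximum on this box, even if their costs differ.

For partial attention we consider identical firms with attention $\rho$. Let $\chi=E|S_j|$ be the mean size of a cascade.

**Theorem 2** *Assume (8). Let all firms have the same convex cost function $C$, the same attention $\rho$, and the same gentle response with $\lambda>0$.*

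*(i) Suppose that $Q^*\in[\underline Q,\overline Q]$ solves*

$$p(Q^*)+\frac\chi nQ^*p'(Q^*)=C'(Q^*/n).\tag{9}$$

*Then $\langle(Q-Q^*)^2\rangle\le K'/N$, where $K'$ does not depend on $N$, $T$ or the initial state.*

*(ii) Let marginal cost be a constant $c$, and let the monopoly and competitive outputs lie in $[\underline Q,\overline Q]$. Let $n\to\infty$ with $n\rho\to\beta\in[0,\infty]$. Then $Q^*$ converges to the solution of*

$$p(Q)-c=\zeta^2\,Q\,|p'(Q)|,$$

*where $\zeta$ is the largest root in $[0,1]$ of $\zeta=1-e^{-\beta\zeta}$, and $\zeta=1$ if $\beta=\infty$. The limit is competitive if $\beta\le1$, has a positive markup if $\beta>1$, and is the monopoly outcome if $\beta=\infty$.*

**Proof.** (i) By symmetry $w_{ij}=w$ for all $i\ne j$, and $\chi=1+(n-1)w$. We have

$$\frac1\lambda\frac{\partial U_i}{\partial q_i}=p(Q)+\big[(1-w)q_i+wQ\big]p'(Q)-C'(q_i).$$

Put $q^*=Q^*/n$ and $\ell(Q)=p(Q)+\frac\chi nQp'(Q)$. Since $\sum_iq_i^2\ge Q^2/n$,

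$$\sum_iq_i(q^*-q_i)\le\frac Qn(Q^*-Q).$$

Convexity gives $C'(q_i)(q^*-q_i)\le C'(q^*)(q^*-q_i)$. Using $p'<0$ and (9), we find

$$\frac1\lambda\sum_i\frac{\partial U_i}{\partial q_i}(q^*-q_i)\ge\big[\ell(Q)-\ell(Q^*)\big](Q^*-Q)\ge\min|p'|\cdot(Q-Q^*)^2 .$$

The last step holds because $\ell'\le p'$ by (8). Now average and apply Theorem 1(i).

(ii) Explore $S_j$ by examining only arrows from firms already reached to firms not yet reached. Each pair of firms is examined at most once. So $S_j$ has the law of the component of $j$ in the undirected random graph with edge probability $\rho$ (Karp, 1990). It follows that $\chi/n$ is the expected sum of the squared component sizes, divided by $n^2$.

By Erdős and Rényi (1960), the fraction of vertices in the largest component tends to $\zeta$ in probability, and the fraction in the second largest tends to zero. Hence $\chi/n\to\zeta^2$. Moreover, $\zeta>0$ exactly when $\beta>1$.

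For each $\kappa\in[0,1]$, the function $p(Q)+\kappa Qp'(Q)$ is strictly decreasing. It is at least $c$ at the monopoly output and at most $c$ at the competitive output. It therefore equals $c$ at a unique point, which depends continuously on $\kappa$. ■

Equation (9) is the equilibrium condition of the conjectural variations model with conjecture $\chi-1$. Huck, Normann and Oechssler observed that their duopoly corresponds to the conjecture $+1$. In our duopoly the conjecture is $\rho$. In general it is the expected number of rivals who restart after a firm does, although they choose their new directions independently.

The markup rises quickly beyond the threshold. With linear demand it is the fraction $2\zeta^2/(1+\zeta^2)$ of the monopoly markup. If a restart directly sets off two others on average, this fraction is about 78%. If attention is fixed at any $\rho>0$, entry eventually carries the market to the monopoly price, because additional firms provide additional paths for restarts.

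### 3.2 A modification of the response

The original rule reacts to the sign of a change in profit. To come close to this, let $\varphi^\alpha(g)$ equal $1$ for $g\le0$, equal $\alpha$ for $g\ge\alpha$, and be linear in between. A review now always ends a losing course, and rarely ends a clearly winning one.

We measure inefficiency by

$$\Gamma(x)=\max_{z\in X}\min_i\big[\pi_i(z)-\pi_i(x)\big],$$

which is zero exactly at the weakly Pareto efficient points. Since players move locally, we need inefficiency to be locally visible.

**(A3)** If $\Gamma(x)>0$, there is a $z\in X$ with $\nabla\pi_i(x)\cdot(z-x)>0$ for all $i$.

This holds, for example, if each payoff is concave, or positive and log-concave.

**Theorem 3** *Let the game be strongly connected and satisfy (A1)–(A3). Let all players have attention 1 and response $\varphi^\alpha$. For every $\eta>0$ and all sufficiently small $\alpha>0$,*

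$$\langle\Gamma\rangle\le\eta+K'/N^2,$$

*where $K'$ does not depend on $N$, $T$ or the initial state.*

**Proof.** It suffices to consider large $N$. Put

$$\mu(x,v)=\min_i\nabla\pi_i(x)\cdot v,\qquad r(x,v)=\sum_j\varphi^\alpha(\nabla\pi_j(x)\cdot v).$$

By (A3) and compactness, there is a $\gamma\in(0,1)$ such that $\max_z\mu(x,z-x)\ge3\gamma$ whenever $\Gamma(x)\ge\eta$.

Fix such an $x$. For $N\ge2B/\gamma$ we can choose $z\in[2/N,1-2/N]^d$ with $\mu(x,z-x)\ge2\gamma$. Every course within $\gamma/B$ of $z-x$ then has $\mu\ge\gamma$. Each coordinate of $\nu_x$ has density at least $\frac12$ on the side that points toward $z$. Therefore

$$\nu_x(\mu\ge\gamma)\ge(\gamma/2B)^d .$$

Let $\alpha\le\gamma$. Then $r=n\alpha$ where $\mu\ge\gamma$, while $r\ge1$ where $\mu\le0$. For all sufficiently small $\alpha$ it follows that

$$\int\frac\mu r\,d\nu_x\ge\Big(\frac\gamma{2B}\Big)^d\frac\gamma{n\alpha}-B\ge1\qquad\text{whenever }\Gamma(x)\ge\eta.\tag{10}$$

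Fix such an $\alpha$, and enlarge $B$ to exceed $1/\alpha$ so that Lemma 2 applies. Let $e=\max\{\Gamma-\eta,0\}$ and $\psi=e\mu/r$. This function is bounded and Lipschitz. Every $S_j$ contains all players, so by (10)

$$\mathcal L\psi=r\,e\int\frac\mu r\,d\nu_x-e\mu\ge n\alpha\,e-e\mu .$$

Lemma 2(a) gives $n\alpha\langle e\rangle\le\langle e\mu\rangle+O(N^{-2})$.

The definition of $\Gamma$ implies

$$\Gamma(x)-\Gamma(x-\delta v)\le-\min_i\big[\pi_i(x)-\pi_i(x-\delta v)\big]=-\delta\mu(x,v)+O(\delta^2).$$

Hence $H=e^2/2$ satisfies the hypothesis of Lemma 2(b) with $F=e\mu$, and $\langle e\mu\rangle\le O(N^{-2})$. We conclude that $\langle e\rangle=O(N^{-2})$. Since $\Gamma\le\eta+e$, the theorem follows. ■

In contrast to Corollary 1, this argument gives no polynomial bound. The value of $\alpha$ needed in (10) is exponentially small in $d$.

## 4 Conclusion

For the process studied here, the degree of collusion is determined by how far restarts spread. With gentle responses, a player's weight on a rival's profit is the rival's sensitivity times the probability that his restart reaches her. Firms need not observe each other, and their steps need not be correlated. Independent randomization of the direction of experiments is therefore not by itself a safeguard against collusion. The dates at which experiments end matter too.

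The results have limits. Our rule is more elaborate than that of Huck, Normann and Oechssler, and we prove nothing new about their exact process. Players share the same time scales, and attention does not depend on the size of a break once it is detected. The polynomial in Corollary 1 has a very high degree. We have not determined conduct when attention is partial and responses are sharp.

Nor do we claim that using the rule is an equilibrium. Theorem 1 does give a way to study that question. A firm that chooses its attention is choosing how much weight to put on its rivals' profits, which is the kind of commitment analyzed by Bester and Güth (1998).
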